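# The Exact Calibration–Sharpness Frontier of Recalibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Recalibrating a binary classifier from a finite sample involves a trade-off between calibration and sharpness. Sun, Song and Hero bounded the two risks of uniform-mass binning with $B$ bins by $\tilde O(B/n)$ and $O(B^{-2})$, assuming a monotone and smooth calibration curve. We first obtain these rates without smoothness and without logarithmic factors. We then determine the optimal trade-off, including its constant. When the sharpness risk is limited to $s$, with $n^{-2/3}\ll s\ll1$, the local minimax calibration risk at any distribution $P$ with a monotone curve is $(\kappa J(P)^{3/2}+o(1))/(n\sqrt s)$ for an explicit functional $J$. Here $\kappa=1/\sqrt{12}$ for binning maps, and $\kappa=3/(5\sqrt5)$ for arbitrary, possibly randomized, maps. Both values are attained without knowledge of $P$. In the worst case over monotone curves, the frontier for binning is $(1+o(1))/(n\sqrt{432s})$. Finally, we improve the dependence of the label shift bound on the class proportions.

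## 1 Introduction

A probabilistic classifier is calibrated if its predictions equal the conditional frequencies of the label. Calibration alone is cheap, since a constant prediction of the base rate achieves it. The statistical difficulty lies in calibrating a classifier while keeping the information in its scores.

Sun, Song and Hero [SSH23] quantified this with a calibration risk $R^{\rm cal}$ and a sharpness risk $R^{\rm sha}$. Their Theorem 1 concerns uniform-mass binning (UMB). If the score is absolutely continuous, the calibration curve is monotone, and $n\gtrsim B\log(2B/\delta)$, then with probability at least $1-\delta$,

$$
R^{\rm cal}\lesssim \frac{B\log(4B/\delta)}{n},\qquad
R^{\rm sha}\le\begin{cases}2/B,\\ 8K^2/B^2&\text{if the curve is $K$-Lipschitz in the score quantile.}\end{cases}\tag{1}
$$

This upper bound for one method leaves open whether smoothness is needed, and whether another method could be better calibrated at the same sharpness. This paper answers both questions.

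### 1.1 Related work

**Binning and isotonic regression.** Both methods were brought to recalibration in [ZE01, ZE02]. Calibration bounds for UMB appear in [KLM19, GR21], and [KLM19] introduced binning after a preliminary fit. For monotone curves, isotonic regression has total risk $R^{\rm cal}+R^{\rm sha}=O(n^{-2/3})$; see [Zha02, LY26]. Without assumptions, its $\ell_1$ calibration error is $O_p(n^{-1/6}\sqrt{\log n})$ [RBRS26].

**Lower bounds.** The rate $n^{-2/3}$ is minimax for the total risk. As Li and Yang [LY26] point out, such lower bounds do not transfer to the calibration risk. The closest result we know is due to Hu, Tian and Yang [HTY26]: online, $\Theta(\varepsilon^{-3})$ rounds are needed for calibration error $\varepsilon$ and excess loss $\varepsilon^2$. Like them, we use the fact that a small excess loss keeps predictions near the truth. Their theorem concerns empirical calibration, holds up to constants, and corresponds to the endpoint $s\asymp n^{-2/3}$. We treat population calibration throughout $n^{-2/3}\ll s\ll1$, with exact constants.

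**Borrowed techniques.** We use dithered rounding [Sch64], the cube-root law of quantization [PD51], the extremal property of the Epanechnikov kernel [HL56, Epa69], and the argument behind the van Trees inequality [GL95]. Kernel smoothing of noisy predictions was used to measure calibration in [BN24]. Counting isotonic levels as distinct fractions comes from [DDH+23, RBRS26]. Resampling to correct class proportions is standard [ZLA03, CHH22].

### 1.2 Contributions

First, Theorem 1 is a finite-sample bound valid for every distribution. For monotone curves it gives the faster rates of (1), without the continuity assumption, the smoothness assumption, or the factor $\log B$.

Second, and mainly, Theorems 2 and 3 identify the optimal trade-off through matching upper and lower bounds. No method improves the order of the curve $(B/n,\,B^{-2})$ for $1\ll B\ll n^{1/3}$. Locally, adding noise improves on the best binning by exactly the factor $\sqrt{108/125}$.

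Third, Theorem 4 transfers the finite-sample bound to label shift.

### 1.3 Organization

Section 2 fixes notation and Section 3 defines the frontier. Section 4 presents the algorithms and their guarantees, Section 5 treats label shift, and Section 6 lists open questions. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

The classifier $f$ is fixed, so we work with the law $P$ of $(Z,Y)\in[0,1]\times\{0,1\}$, where $Z=f(X)$. The calibration curve is $h^*(z)=h_P^*(z)=P[Y=1\mid Z=z]$. Let $\mathcal M$ be the set of non-decreasing maps $[0,1]\to[0,1]$, and let $\mathcal P_\uparrow$ be the set of laws with $h_P^*\in\mathcal M$. We write $\sigma^2(t)=t(1-t)$. The letter $C$ denotes a universal constant that may change from line to line.

### 2.2 Calibration and sharpness

A recalibration map $h$ produces a prediction $V=h(Z)\in[0,1]$. A randomized map produces $V=h(Z,\omega)$, with noise $\omega$ independent of $(Z,Y)$. Following [SSH23], define

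$$
R^{\rm cal}(h)=\mathbb E(V-\mathbb E[Y\mid V])^2,\qquad
R^{\rm sha}(h)=\mathbb E(\mathbb E[Y\mid V]-h^*(Z))^2,\qquad
R(h)=\mathbb E(V-h^*(Z))^2 .
$$

Since $\mathbb E[Y\mid V]=\mathbb E[h^*(Z)\mid V]$, we have $R=R^{\rm cal}+R^{\rm sha}$. The quantity $\Delta(P)=\inf_{g\in\mathcal M}R(g)$ measures the failure of monotonicity and vanishes on $\mathcal P_\uparrow$.

## 3 The optimal trade-off

Let $\mathcal H_{\rm all}$ be the class of all maps, randomized or not. Let $\mathcal H_{\rm bin}$ be the class of deterministic maps whose level sets are intervals. It contains every monotone map and every histogram with distinct bin values. A procedure turns $n$ IID observations, and possibly its own random choices, into a map $\hat h$.

**Definition 1 (Frontier).** For a family $\mathcal Q$ of laws and a class $\mathcal H$ of maps, let

$$
\mathcal F_n(s;\mathcal Q,\mathcal H)=\inf\Big\{\sup_{P\in\mathcal Q}\mathbb E R_P^{\rm cal}(\hat h)\ :\ \sup_{P\in\mathcal Q}\mathbb E R_P^{\rm sha}(\hat h)\le s\Big\},
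$$

where the infimum is over procedures with values in $\mathcal H$.

To describe the difficulty of a single $P\in\mathcal P_\uparrow$, we use the shrinking neighborhood

$$
\mathcal N_n(P)=\{P'\in\mathcal P_\uparrow:\ P'_Z=P_Z,\ |h^*_{P'}-h^*_P|\le n^{-1/3}\ \ P_Z\text{-a.s.}\}.
$$

**Definition 2 (Complexity).** Let $\rho$ be the density of the absolutely continuous part of the law of $h_P^*(Z)$. Define

$$
J(P)=\int_0^1 \big(t(1-t)\big)^{2/3}\rho(t)^{1/3}\,dt .
$$

Hölder's inequality gives $J(P)^{3/2}\le1/6$, with equality for $\rho(t)=6t(1-t)$.

**Problem 1.** Determine the frontier when the budget $s=s_n$ satisfies

$$
s\to0,\qquad n^{2/3}s\to\infty.\tag{2}
$$

Remark 2 explains why the trade-off stops at $s\asymp n^{-2/3}$.

## 4 Recalibration via rounded isotonic regression

### 4.1 Algorithms

Both algorithms split the data into a pilot sample of size $m$ and a second sample of size $N=n-m$. Let $L_m(g)=m^{-1}\sum_{l\le m}(Y_l-g(Z_l))^2$. Let $\tilde h\in\mathcal M$ minimize $L_m$, extended beyond the pilot scores as a step function with no new values.

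**Algorithm 1** (parameters $m$ and $B$).

1. Let $r_\tau$ round to the nearest point of $(\mathbb Z+\tau)/B$, with ties going upward, and then clip to $[0,1]$. Choose $\tau\in[0,1)$ such that $g=r_\tau\circ\tilde h$ satisfies
$$L_m(g)\le L_m(\tilde h)+\frac1{12B^2}.\tag{3}$$
2. Use the level sets $I_j=\{g=c_j\}$ as bins. There are at most $B+1$ of them.
3. If the second sample has $N_j$ points in $I_j$, with label sum $S_j$, predict $\hat\mu_j=(S_j+c_j)/(N_j+1)$ on $I_j$. Move these values by at most $1/n$ within $[0,1]$ so that they are distinct.

A valid $\tau$ exists. For uniform $\tau$, the rounding error has mean $0$ and variance $1/(12B^2)$, and clipping only lowers the loss. Hence (3) holds on average over $\tau$.

The second algorithm adapts the resolution to $P$. It uses either the box kernel $\varphi=\frac12\mathbf 1_{(-1,1]}$ or the Epanechnikov kernel $\varphi(x)=\frac34(1-x^2)_+$. Put $a_\varphi=\int\varphi^2$, $v_\varphi=\int x^2\varphi$, and

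$$
m=\big\lceil\min\{s^{-2},\,n^{1/2}s^{-3/4}\}\big\rceil,\qquad
\varepsilon=(ms^{3/2})^{-1/6},\qquad k=\lceil s^{-1/4}\rceil.\tag{4}
$$

Under (2), we have $m/n\to0$, $\varepsilon\to0$ and $m^{-2/3}=\varepsilon^4s$.

**Algorithm 2** (parameters $s$ and $\varphi$).

1. Split $[0,1]$ into $k$ equal intervals $A_i$ with midpoints $t_i$. Set
$$
\hat\rho_i=\frac km\#\{l\le m:\tilde h(Z_l)\in A_i\}+\frac1k,\qquad
\hat J=\frac1k\sum_i\sigma^{4/3}(t_i)\hat\rho_i^{1/3},\qquad
b_i=\sqrt{\frac{(1-\varepsilon)s}{v_\varphi\hat J}}\Big(\frac{\sigma^2(t_i)}{\hat\rho_i}\Big)^{1/3}.
$$
2. Encode a score with $T=\tilde h(Z)\in A_i$ as $W=(i,U)$.
   - For the Epanechnikov kernel, $U=T+b_i\xi$, with fresh $\xi\sim\varphi$ at each prediction.
   - For the box kernel, $U$ is the point of $2b_i(\mathbb Z+\tau)$ in $(T-b_i,T+b_i]$. The offset $\tau$ is uniform on $[0,1)$ and is drawn once, during training.
3. For $w=(i,u)$, let $\varphi_w(z)=\mathbf 1\{\tilde h(z)\in A_i\}\,b_i^{-1}\varphi((u-\tilde h(z))/b_i)$. Predict $\hat\mu(W)$, where
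$$
\hat\mu(w)=\frac{\sum_{l>m}\varphi_w(Z_l)Y_l}{\sum_{l>m}\varphi_w(Z_l)}\qquad(0/0:=0).
$$

For the box kernel these predictions are bin averages. We separate them as in Algorithm 1, so the output lies in $\mathcal H_{\rm bin}$.

### 4.2 Theoretical guarantees

**Theorem 1 (Finite-sample bound).** Let $P$ be arbitrary, $B\in\mathbb N$, $1\le m<n$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 satisfies

$$
R^{\rm cal}(\hat h)\le\frac{8(B+1)+4\log(2/\delta)}{n-m},\qquad
R^{\rm sha}(\hat h)\le\Delta(P)+\frac{1+\varepsilon}{12B^2}+\frac C\varepsilon\Big(m^{-2/3}+\frac{\log(2/\delta)}m\Big).
$$

**Remark 1 (Comparison with UMB).** Let $P\in\mathcal P_\uparrow$, $m=\lfloor n/2\rfloor$, $B\le n^{1/3}$ and $\log(2/\delta)\le n/B^2$. Then

$$R^{\rm cal}\le C\,\frac{B+\log(2/\delta)}n,\qquad R^{\rm sha}\le \frac{C}{B^2},$$

whereas (1) gives only $R^{\rm sha}\le2/B$ without smoothness. A change of algorithm is necessary. If $Z$ is uniform, $h^*=\mathbf 1_{(1/2,1]}$ and $B$ is odd, the sharpness risk of UMB tends to $1/(4B)$ as $n\to\infty$.

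**Remark 2 (Smaller budgets).** The map $z\mapsto(1-1/n)\tilde h(z)+z/n$ is injective, so its sharpness risk is zero. On $\mathcal P_\uparrow$, with $m=n$, Lemma 1 below bounds its calibration risk by $C(n^{-2/3}+\log(2/\delta)/n)$ with probability $1-\delta$. Thus calibration risk of order $n^{-2/3}$ is available under every budget.

The next theorem is our main result.

**Theorem 2 (Local frontier).** Assume (2). For every $P\in\mathcal P_\uparrow$,

$$
\lim_{n\to\infty}n\sqrt s\;\mathcal F_n\big(s;\mathcal N_n(P),\mathcal H\big)=\kappa\,J(P)^{3/2},\qquad
\kappa=\begin{cases}1/\sqrt{12},&\mathcal H=\mathcal H_{\rm bin},\\ 3/(5\sqrt5),&\mathcal H=\mathcal H_{\rm all}.\end{cases}
$$

Algorithm 2 attains these limits with the box and Epanechnikov kernels, respectively. For large $n$ it meets the sharpness constraint on all of $\mathcal P_\uparrow$.

**Theorem 3 (Worst-case frontier for binning).** Under (2),

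$$
\lim_{n\to\infty}n\sqrt s\;\mathcal F_n(s;\mathcal P_\uparrow,\mathcal H_{\rm bin})=\frac1{\sqrt{432}} .
$$

Algorithm 1 attains this limit with $m,\varepsilon$ as in (4) and $B=\lceil\sqrt{(1+3\varepsilon)/(12s)}\rceil$.

**Remark 3 (The Lipschitz assumption does not improve the rate).** Let $Z$ be uniform and $h^*(z)=z$, so that $J(P)>0$. The laws used in our lower bound then satisfy all the assumptions of (1), with $K\to1$. Even under those assumptions, sharpness risk $O(B^{-2})$ forces calibration risk $\Omega(B/n)$ in the minimax sense, for $1\ll B\ll n^{1/3}$.

**Proof sketch of Theorem 2.** To leading order, a bandwidth $b(t)$ costs $n^{-1}a_\varphi\int\sigma^2/b$ in calibration and $v_\varphi\int b^2\rho$ in sharpness. Optimizing over $b$ gives $J$ and $\kappa=a_\varphi\sqrt{v_\varphi}$. For the converse, we perturb $h^*$ independently on cells much narrower than $\sqrt s$. A prediction can average out the posterior uncertainty only by spreading over many cells, which costs sharpness. Appendices B and C give the proofs.

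## 5 Recalibration under label shift

### 5.1 Problem formulation

The source law $P$ and the target law $Q$ share the conditional law of $Z$ given $Y$. Their class probabilities $p_y,q_y$ lie in $(0,1)$, with minima $p_{\min},q_{\min}$. Let $w_{\max}$ and $w_{\min}$ be the larger and the smaller of the two ratios $q_y/p_y$. We observe $n_P$ source pairs and, independently, $n_Q$ target labels.

### 5.2 Recalibration by resampling

**Method.** Let $n_y$ be the source class counts and $\hat q_y$ the target class frequencies. Draw $n'=\lfloor\min_y n_y/(2\hat q_y)\rfloor$ IID labels from $\hat q$. Give each label the next unused source score of its class. Run Algorithm 1 on these pairs with $m=\lfloor n'/2\rfloor$. If $n'<2$ or a class runs out, return any map.

**Theorem 4.** Let $P\in\mathcal P_\uparrow$, $\delta\in(0,1)$, $L=\log(16/\delta)$ and $n_*=n_P/w_{\max}$. If $\min\{n_Pp_{\min},\,n_Qq_{\min}\}\ge27L$, then with probability at least $1-\delta$,

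$$
R_Q^{\rm cal}(\hat h)\le C\Big(\frac{B+L}{n_*}+\frac L{n_Q}\Big),\qquad
R_Q^{\rm sha}(\hat h)\le C\Big(\frac1{B^2}+n_*^{-2/3}+\frac L{n_*}\Big).
$$

**Remark 4.** For fixed $\delta$ and $B\asymp n_*^{1/3}$, this gives $R_Q=O((w_{\max}/n_P)^{2/3}+1/n_Q)$. In Theorem 2 of [SSH23], which assumes smoothness, the source term carries the factor $w_{\max}^3/w_{\min}^2$ and the target term carries $1/q_{\min}$. Their method does have the advantage of not revisiting the source sample.

## 6 Discussion

The trade-off found for UMB in [SSH23] is intrinsic to recalibration, and monotonicity alone suffices to attain it. Its local constant depends on the distribution only through $J(P)$.

Three questions remain open. For $\mathcal H_{\rm all}$, Theorems 2 and 3 place the worst-case constant over $\mathcal P_\uparrow$ between $1/\sqrt{500}$ and $1/\sqrt{432}$. They do not determine it, because the least favorable law may vary with $n$. We also have no exact constants at $s\asymp n^{-2/3}$, and no matching lower bound for Theorem 4.

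## A Proof of Theorem 1

### A.1 Useful lemmas

The first lemma is a standard oracle inequality.

**Lemma 1.** Let $x>0$ and $\varepsilon\in(0,1]$. With probability at least $1-e^{-x}$, every $g\in\mathcal M$ satisfies

$$
R(g)\le\Delta(P)+(1+\varepsilon)\big(L_m(g)-L_m(\tilde h)\big)+\frac C\varepsilon\Big(m^{-2/3}+\frac xm\Big).
$$

*Proof.* The set $\mathcal M$ is convex, and it is compact in $L^2(P_Z)$ by Helly's theorem. So some $g_0\in\mathcal M$ attains $\Delta(P)$. The excess loss $\ell_g=(Y-g(Z))^2-(Y-g_0(Z))^2$ lies in $[-1,1]$, and

$$\mathbb E\ell_g=R(g)-\Delta(P)\ge\|g-g_0\|_2^2\ge\tfrac14\mathbb E\ell_g^2.$$

The $L^2$ bracketing entropy of $\mathcal M$ at scale $u$ is at most $C/u$ [VW96, Theorem 2.7.5]. The same bound holds for the functions $\ell_g$ multiplied by an independent random sign.

By [VW96, Lemma 3.4.2], a class bounded by $1$ with second moments below $u^2$ has expected uniform deviation at most $C(\mathcal J/\sqrt m+\mathcal J^2/(u^2m))$, where $\mathcal J=\int_0^u\sqrt{1+\log N_{[\,]}}$. Here $\mathcal J\le C\sqrt u$ for $u\le2$. Hence the expected Rademacher average of $\{\ell_g:\mathbb E\ell_g^2\le r\}$ is at most $Cr^{1/4}m^{-1/2}$ for all $r\ge m^{-2/3}$.

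Now apply [BBM05, Theorem 3.3]. For a class in $[-1,1]$ with $\mathbb E\ell^2\le4\mathbb E\ell$, it states the following. Suppose a sub-root function with fixed point $r^*$ dominates four times these Rademacher averages for $r\ge r^*$. Then for any $A>1$, with probability at least $1-e^{-x}$, every $\ell$ in the class satisfies

$$\mathbb E\ell\le\frac A{A-1}\,\mathbb E_m\ell+CA\Big(r^*+\frac xm\Big),$$

where $\mathbb E_m$ is the sample mean. In our case $r^*=Cm^{-2/3}$. Take $A=1+1/\varepsilon$ and use $L_m(g_0)\ge L_m(\tilde h)$. ∎

For non-negative arrays, write $\mathsf H^2(\pi,\pi')=\sum(\sqrt\pi-\sqrt{\pi'})^2$.

**Lemma 2.** Let $\pi,\pi'$ be finite non-negative arrays indexed by $(j,y)$, with $y\in\{0,1\}$. Let $\mu_j=\pi_{j1}/(\pi_{j0}+\pi_{j1})$ and define $\mu_j'$ likewise, reading $0/0$ as any value in $[0,1]$. Then

$$\sum_j(\pi_{j0}+\pi_{j1})(\mu_j-\mu_j')^2\le\mathsf H^2(\pi,\pi').$$

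*Proof.* Fix $j$. Let the vectors $v=(\sqrt{\pi_{j0}},\sqrt{\pi_{j1}})$ and $v'=(\sqrt{\pi'_{j0}},\sqrt{\pi'_{j1}})$ have polar angles $\alpha$ and $\alpha'$. Then

$$|\mu_j-\mu_j'|=|\sin^2\alpha-\sin^2\alpha'|\le|\sin(\alpha-\alpha')|.$$

The distance from $v$ to the line of angle $\alpha'$ is $\|v\|\,|\sin(\alpha-\alpha')|$, and it is at most $\|v-v'\|$. Square and sum over $j$. ∎

Finally, let $\hat\pi$ be the empirical law of $N$ draws from a law $\pi$ on $d$ points. Agrawal [Agr20] proved that $\mathbb E\exp(t\,\mathrm{KL}(\hat\pi\|\pi))\le(1-t/N)^{-(d-1)}$ for $0\le t<N$. Take $t=N/2$ and use $\mathsf H^2\le\mathrm{KL}$. With probability at least $1-e^{-x}$,

$$
\mathsf H^2(\pi,\hat\pi)\le\frac2N\big((d-1)\log2+x\big).\tag{5}
$$

### A.2 Completing the proof

The maps $\hat h$ and $g$ have the same level sets, so $R^{\rm sha}(\hat h)=R^{\rm sha}(g)\le R(g)$. Lemma 1 and (3) give the sharpness bound with probability at least $1-\delta/2$.

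Condition on the pilot sample. Let $\pi$ be the joint law of the bin and the label, and let $\hat\pi$ be its empirical version on the second sample. Form $\pi'$ by adding $c_j/N$ to $\hat\pi_{j1}$ and $(1-c_j)/N$ to $\hat\pi_{j0}$. Then $\mu_j'=\hat\mu_j$ and $\mathsf H^2(\hat\pi,\pi')\le(B+1)/N$.

Separating the bin values changes each squared error by at most $2/n$. By Lemma 2 and (5), with probability at least $1-\delta/2$,

$$
R^{\rm cal}(\hat h)\le2\mathsf H^2(\pi,\hat\pi)+\frac{2(B+1)}N+\frac2n
\le\frac{4(2B+1)\log2+4\log(2/\delta)+2B+4}{N}.
$$

This is at most the stated bound. ∎

## B Proof of the upper bound in Theorem 2

Condition on the pilot sample. For both kernels, averaging over $\xi$ or $\tau$, the conditional density of $W$ given $Z$ is $w\mapsto\varphi_w(Z)$. Put

$$
p_w=\mathbb E\varphi_w(Z),\qquad \mu(w)=\frac{\mathbb E[\varphi_w(Z)Y]}{p_w},\qquad G=\mathbb E\big(\hat\mu(W)-\mu(W)\big)^2 .
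$$

Then $\mu(W)=\mathbb E[Y\mid W]$. For the box kernel this identity also holds with $\tau$ fixed. Jensen's inequality and the projection property of $\mu(W)$ give

$$
\mathbb ER^{\rm cal}(\hat h)\le G+2/n,\qquad \mathbb ER^{\rm sha}(\hat h)\le G+\mathbb E(U-h^*(Z))^2.\tag{6}
$$

**Step 1. A uniform bound on $G$.** For $w=(i,u)$, let $e(w)=Nb_ip_w\,\mathbb E(\hat\mu(w)-\mu(w))^2$, so that $NG=\sum_i b_i^{-1}\int e(i,u)\,du$.

Fix $\alpha\in(0,1)$, and split according to whether the denominator of $\hat\mu(w)$ is at least $(1-\alpha)Np_w$. The variables $\varphi_w(Z_l)(Y_l-\mu(w))$ are centered, and $b_i\varphi_w\in[0,1]$. The Chernoff bound therefore gives

$$
e(w)\le\frac{b_i\,\mathbb E[\varphi_w(Z)^2(Y-\mu(w))^2]}{(1-\alpha)^2p_w}+Nb_ip_w\exp(-\alpha^2Nb_ip_w/2).\tag{7}
$$

Taking $\alpha=1/2$ shows that $e\le4$. Also $e(i,u)=0$ unless $u$ is within $b_i$ of $A_i$. So the points $u\notin A_i$ contribute at most $8$ to $NG$ for each $i$.

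For $u\in A_i$, write $e(u)=e(i,u)$, $b(u)=b_i$, $\hat\rho(u)=\hat\rho_i$ and $\gamma(u)=(\hat\rho_i/\sigma^2(t_i))^{1/3}$. Then

$$
N\sqrt s\,G\le8k\sqrt s+\sqrt{\frac{v_\varphi\hat J}{1-\varepsilon}}\int_0^1e(u)\gamma(u)\,du.\tag{8}
$$

Since $\int\hat\rho\le2$, we have $\hat J\le1$. Hölder's inequality gives

$$\int\gamma^{6/5}\le2^{2/5}\Big(\frac1k\sum_i\sigma^{-4/3}(t_i)\Big)^{3/5}\le C.$$

Thus the functions $\gamma$ are uniformly integrable, and $G=O(1/(n\sqrt s))$ uniformly over laws and pilot samples.

**Step 2. The sharpness constraint.** Let the true law lie in $\mathcal P_\uparrow$. Call the pilot sample good if $R(\tilde h)\le Cm^{-2/3}$ and its empirical score distribution function is uniformly within $\sqrt{(\log m)/m}$ of the true one. By Lemma 1 and the Dvoretzky–Kiefer–Wolfowitz inequality, it is good with probability at least $1-3/m$.

The sets $\{\tilde h\in A_i\}$ are intervals, and $\sqrt{(\log m)/m}=o(k^{-2})$. For a good pilot sample and large $n$, it follows that

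$$
0\le\hat\rho_i-k\,\mathbb P(T\in A_i)\le2/k.\tag{9}
$$

Hence $\mathbb E(U-T)^2=v_\varphi\sum_i\mathbb P(T\in A_i)\,b_i^2\le(1-\varepsilon)s$. Averaging over the pilot sample and using (6),

$$
\mathbb ER^{\rm sha}(\hat h)\le\big(\sqrt{(1-\varepsilon)s}+Cm^{-1/3}\big)^2+\frac C{n\sqrt s}+\frac3m=s\big(1-\varepsilon+O(\varepsilon^2)\big).
$$

This is at most $s$ for large $n$, uniformly on $\mathcal P_\uparrow$.

**Step 3. Local behavior of the pilot fit.** By Step 1, bad pilot samples contribute $o(1/(n\sqrt s))$ to the calibration risk. Fix any sequence $P_n\in\mathcal N_n(P)$ and any sequence of pilot samples that are good for $P_n$. It suffices to show that every subsequence has a further subsequence along which $\limsup N\sqrt s\,G\le\kappa J(P)^{3/2}$.

Let $H=h_P^*(Z)$. Then $\mathbb E|T-H|\le Cm^{-1/3}+n^{-1/3}=o(\sqrt s)$. Let $\eta\in\{\sqrt s,1/k\}$, and let $\phi$ be Lipschitz with compact support. Then

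$$
\int\frac1\eta\,\mathbb E\Big|\phi\Big(\frac{u-T}\eta\Big)-\phi\Big(\frac{u-H}\eta\Big)\Big|\,du\le\frac{\|\phi'\|_1\,\mathbb E|T-H|}{\eta}\to0 .
$$

The same holds with a factor $Y$ inserted. Replacing that factor by $H$ inside the expectation costs at most $\|\phi\|_1n^{-1/3}$ in $L^1(du)$. By Lebesgue's differentiation theorem, for almost every $u$,

$$
\frac1\eta\mathbb E\phi\Big(\frac{u-H}\eta\Big)\to\rho(u)\int\phi,\qquad
\frac1\eta\mathbb E\Big[H\phi\Big(\frac{u-H}\eta\Big)\Big]\to u\rho(u)\int\phi .
$$

Apply this to a countable dense family of $\phi$ and pass to a diagonal subsequence. For almost every $u$, we obtain the vague limits

$$
\frac1\eta P_n\Big[\frac{u-T}\eta\in\cdot\Big]\to\rho(u)\,\mathrm{Leb},\qquad
\frac1\eta P_n\Big[\frac{u-T}\eta\in\cdot\,,\ Y=1\Big]\to u\rho(u)\,\mathrm{Leb}.\tag{10}
$$

The limits have no atoms, so the convergence is uniform over subintervals of any bounded interval.

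**Step 4. Concluding the proof.** By (9) and (10) with $\eta=1/k$, we have $\hat\rho\to\rho$ almost everywhere. Uniform integrability then gives $\hat J\to J(P)$. If $J(P)=0$, (8) finishes the proof.

Otherwise, for almost every $u$ with $\rho(u)>0$, the ratio $b(u)/\sqrt s$ has a positive finite limit. The points within $s^{3/8}$ of an endpoint of some $A_i$ have measure $O(s^{1/8})$. Along a further subsequence, almost every $u$ eventually avoids them, so the indicator in $\varphi_w$ has no effect. Now (10) with $\eta=\sqrt s$ yields

$$
p_w\to\rho(u),\qquad\mu(w)\to u,\qquad b(u)\,\mathbb E[\varphi_w(Z)^2(Y-\mu(w))^2]\to a_\varphi\rho(u)\sigma^2(u).
$$

Also $Nb(u)p_w\to\infty$. Since $\alpha$ in (7) is arbitrary, $\limsup e(u)\le a_\varphi\sigma^2(u)$. Almost everywhere on $\{\rho=0\}$ we have $\gamma\to0$. By (8) and uniform integrability,

$$
\limsup N\sqrt s\,G\le\sqrt{v_\varphi J(P)}\;a_\varphi\int_0^1\sigma^2\,(\rho/\sigma^2)^{1/3}=a_\varphi\sqrt{v_\varphi}\,J(P)^{3/2}.
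$$

The pair $(a_\varphi,v_\varphi)$ is $(\frac12,\frac13)$ for the box kernel and $(\frac35,\frac15)$ for the Epanechnikov kernel. These give the two values of $\kappa$. ∎

## C Proof of the lower bound in Theorem 2

### C.1 A deterministic inequality

**Lemma 3.** Let $x_j$ be distinct points of a grid with spacing $a$, and let $\pi_j\ge0$ have sum $q\le1$. For $L>0$, put $\Lambda=3(L\kappa/2)^{2/3}$. As $a\to0$,

$$
\frac La\sum_j\pi_j^2+\sum_j\pi_jx_j^2\ge q^2\Lambda-o(1)
$$

in each of the following cases:

1. $\kappa=3/(5\sqrt5)$.
2. $\kappa=1/\sqrt{12}$ and, apart from at most two indices, the nonzero $\pi_j$ agree within a factor $1+\zeta$, where $\zeta\to0$.

The error is uniform in $(\pi_j,x_j)$ and over $L$ in compact subsets of $(0,\infty)$.

*Proof.* By the AM–GM inequality, $LA+M\ge\Lambda$ whenever $A\sqrt M\ge\kappa$. We may assume $q>0$.

*Case 1.* Spread the mass $\pi_j/q$ uniformly over the interval of length $a$ centered at $x_j$. This gives a probability density $p$, and the left side equals

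$$Lq^2\int p^2+q\int x^2p-\frac{qa^2}{12}.$$

Every probability density satisfies $\int p^2\cdot(\int x^2p)^{1/2}\ge3/(5\sqrt5)$ [HL56, Epa69]. Since $q\ge q^2$, the claim follows.

*Case 2.* Let the exceptional indices have total mass $q''$. Let there be $k$ other nonzero weights, with total mass $q'$. If $k\ge1$, each of them is at least $q'/((1+\zeta)k)$, and their points satisfy $\sum x_j^2\ge a^2k(k^2-1)/12$. They contribute at least

$$
\frac{Lq'^2}{ka}+\frac{q'a^2(k^2-1)}{12(1+\zeta)}\ge\frac{q'^2\Lambda}{1+\zeta}-\frac{a^2}{12}.
$$

The last expression is also a lower bound when $k=0$. The exceptional indices contribute at least $Lq''^2/(2a)\ge2\Lambda q''-2a\Lambda^2/L$. Finally, $q'^2+2q''\ge q^2$. ∎

### C.2 Completing the proof

We may assume $J(P)>0$. Take procedures that meet the sharpness constraint on $\mathcal N_n(P)$. Suppose that, along a subsequence,

$$n\sqrt s\sup_{\mathcal N_n(P)}\mathbb ER^{\rm cal}\to c<\infty.$$

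We must show that $c\ge\kappa J(P)^{3/2}$. Let $H=h_P^*(Z)$ and let $\nu$ be its law.

**Step 1. A prior on the neighborhood.** For almost every $t$,

$$\eta^{-1}\,|\nu-\rho(t)\mathrm{Leb}|([t-\eta,t+\eta])\to0\quad\text{as }\eta\to0.$$

By the theorems of Lusin and Egorov, there is a compact set $\Gamma\subset(0,1)$ on which this convergence is uniform and $\rho$ is positive and continuous. We may choose it so that $\int_\Gamma\sigma^{4/3}\rho^{1/3}$ is as close to $J(P)$ as we wish. Extend $\beta=\sigma^2/\rho$ from $\Gamma$ to a positive continuous function on $[0,1]$.

Choose scales with $r:=n^{-1/3}\ll d\ll\ell\ll\sqrt s$, which is possible by (2). Consider the cells $C_j=[j\ell,(j+1)\ell)$ that meet $\Gamma$. Pick $t_j\in C_j\cap\Gamma$, and define the core $C_j^\circ=[j\ell+d,(j+1)\ell-d]$. Uniformly in $j$,

$$
\nu(C_j)=(1+o(1))\,\ell\rho(t_j),\qquad \nu(C_j^\circ)=(1+o(1))\,\ell\rho(t_j).\tag{11}
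$$

Let $\psi_j$ be the continuous function that equals $1$ on $C_j^\circ$, vanishes outside $C_j$, and is linear in between. For $\theta_j\in[-r,r]$, let $P_\theta$ have score law $P_Z$ and calibration curve

$$h_\theta=h_P^*+\sum_j\theta_j\,\psi_j\circ h_P^*.$$

The map $t\mapsto t+\sum_j\theta_j\psi_j(t)$ has slope in $[1-r/d,1+r/d]$ and fixes the endpoints of every cell. Hence $P_\theta\in\mathcal N_n(P)$ for large $n$.

Draw the $\theta_j$ independently from the density $r^{-1}\cos^2(\pi\theta/2r)$ on $[-r,r]$. From now on, expectations include this prior. Let $D$ consist of the sample and the procedure's random choices.

**Step 2. Posterior variances.** The cells are disjoint, so the $\theta_j$ remain independent given $D$. The posterior density $p$ of $\theta_j$ and its derivative vanish at $\pm r$. Integration by parts and Cauchy–Schwarz give

$$\frac1{\operatorname{Var}(\theta_j\mid D)}\le\int \frac{p'^2}p=\int(-\log p)''\,p.$$

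Separating the prior from the likelihood, we obtain

$$
\frac1{\operatorname{Var}(\theta_j\mid D)}\le
\mathbb E\Big[\frac{\pi^2}{2r^2}\sec^2\frac{\pi\theta_j}{2r}\,\Big|\,D\Big]
+(1+o(1))\sum_{l:\,h_P^*(Z_l)\in C_j}\Big(\frac{Y_l}{t_j^2}+\frac{1-Y_l}{(1-t_j)^2}\Big).
$$

The first term has mean $\pi^2/r^2=o(n\ell)$. Given $\theta$, by (11), the sum has mean $(1+o(1))n\ell/\beta(t_j)$ and variance $O(n\ell)$. By the Markov and Chebyshev inequalities, there is a sequence $\zeta_n\to0$ such that, for each $j$,

$$
\operatorname{Var}(\theta_j\mid D)\ge(1-\zeta_n)\frac{\beta(t_j)}{n\ell}\tag{12}
$$

with probability at least $1-\zeta_n$.

**Step 3. Bounds on the two risks.** Let $V$ be the prediction at a fresh score $Z$. The score and the prediction noise are independent of $(\theta,D)$. Define

$$\pi_j=\mathbb P(H\in C_j^\circ\mid D,V)\quad\text{if (12) holds and }|t_j-V|\le s^{1/4},$$

and $\pi_j=0$ otherwise. Put $q=\sum_j\pi_j$, $a=\ell/\sqrt s$ and $x_j=(j\ell-V)/\sqrt s$.

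The calibration target is

$$
\mathbb E[Y\mid\theta,D,V]=\mathbb E[H\mid D,V]+\sum_j\theta_j\,\mathbb E[\psi_j(H)\mid D,V].
$$

Given $(D,V)$, its mean squared distance from $V$ is at least its variance. That variance is at least $\sum_j\pi_j^2\operatorname{Var}(\theta_j\mid D)$. By (12) and the uniform continuity of $\beta$,

$$
\mathbb E\Big[\frac{\beta(V)}a\sum_j\pi_j^2\Big]\le c+o(1).\tag{13}
$$

Next, $\mathbb ER(\hat h)\le s+O(1/(n\sqrt s))=(1+o(1))s$ and $|h_\theta-h_P^*|\le r=o(\sqrt s)$. Thus $\mathbb E(V-H)^2\le(1+o(1))s$, and

$$
\mathbb E\sum_j\pi_jx_j^2\le\frac{\mathbb E(|V-H|+\ell)^2}s\le1+o(1).\tag{14}
$$

We also need the limit of $q$. Markov's inequality gives $|V-H|=o_p(s^{1/4})$. Together with (11) and the probability bound for (12), this gives $\mathbb Eq\ge\nu(\Gamma)-o(1)$. On the other hand, $q\le\mathbf 1\{\operatorname{dist}(V,\Gamma)\le s^{1/4}\}$. Since $\Gamma$ is closed, this indicator equals $\mathbf 1_\Gamma(H)$ with probability tending to one. Therefore

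$$
\mathbb E|q-\mathbf 1_\Gamma(H)|\to0.\tag{15}
$$

**Step 4. Binning maps.** Suppose $\hat h\in\mathcal H_{\rm bin}$. Given $(D,V)$, the score lies in the interval $I=\hat h^{-1}(V)$. The sets $\{h_P^*\in C_j^\circ\}$ are disjoint intervals of positive probability. At most two of them meet $I$ without being contained in it.

If any of them is contained in $I$, then $P_Z(I)>0$, and each contained set with $\pi_j\ne0$ has $\pi_j=\nu(C_j^\circ)/P_Z(I)$. The corresponding points $t_j$ lie within $2s^{1/4}$ of one another. By (11) and the continuity of $\rho$ on $\Gamma$, these weights agree within a factor $1+o(1)$. So Case 2 of Lemma 3 applies. For $\mathcal H_{\rm all}$ we use Case 1.

**Step 5. Concluding the proof.** Fix $\lambda>0$. Add $\lambda$ times (13) to (14), and apply Lemma 3 with $L=\lambda\beta(V)$. This gives

$$\lambda c+1+o(1)\ge3(\lambda\kappa/2)^{2/3}\,\mathbb E[q^2\beta(V)^{2/3}].$$

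By (15), and because $V-H\to0$ in probability, the last expectation tends to

$$\int_\Gamma\beta^{2/3}\,d\nu\ge\int_\Gamma\sigma^{4/3}\rho^{1/3}.$$

By the choice of $\Gamma$, it follows that

$$\lambda c+1\ge3(\lambda\kappa/2)^{2/3}J(P)\qquad\text{for every }\lambda>0.$$

Letting $\lambda\to\infty$ rules out $c=0$. Taking $\lambda=2/c$ gives $c\ge\kappa J(P)^{3/2}$. ∎

## D Proof of Theorem 3

**Lower bound.** Let $Z$ have density $6z(1-z)$ and let $h^*(z)=z$. Then $J(P)^{3/2}=1/6$. Since $\mathcal N_n(P)\subset\mathcal P_\uparrow$, Theorem 2 gives the lower bound $1/(6\sqrt{12})=1/\sqrt{432}$.

**Sharpness.** All estimates below are uniform on $\mathcal P_\uparrow$. Theorem 1 with $\delta=1/m$ gives

$$\mathbb ER^{\rm sha}\le s\,\frac{1+\varepsilon}{1+3\varepsilon}+O(\varepsilon^3s)\le s$$

for large $n$.

**Calibration.** Let $\mu_j=\mathbb E[Y\mid Z\in I_j]$. For a bin of probability zero, let $\mu_j$ be any value of $h^*$ on it. Given the pilot sample and $N_j$,

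$$
\mathbb E(\hat\mu_j-\mu_j)^2=\frac{N_j\sigma^2(\mu_j)+(c_j-\mu_j)^2}{(N_j+1)^2}\le\frac{\sigma^2(c_j)+|\mu_j-c_j|}{N_j+1}.
$$

Here we used the identity $\sigma^2(\mu)+(c-\mu)^2=\sigma^2(c)+(\mu-c)(1-2c)$.

Since $N_j$ is binomial, $P_Z(I_j)\,\mathbb E[1/(N_j+1)]\le1/N$. Also $\sum_j\sigma^2(c_j)\le B/6+O(1)$, by comparison with a Riemann sum. Hence

$$
N\,\mathbb ER^{\rm cal}\le \frac B6+O(1)+\mathbb E\sum_j|\mu_j-c_j|.\tag{16}
$$

It remains to show that the last term is $o(B)$. Every bin contains pilot points. Let $\bar y_j$ and $\bar h_j$ be the averages of $Y_l$ and $h^*(Z_l)$ over them.

Isotonic regression equals the label mean on each of its level sets. So $\bar y_j$ is an average of values of $\tilde h$ on $I_j$, and $r_\tau(\bar y_j)=c_j$. In particular, the $\bar y_j$ are distinct and $|\bar y_j-c_j|\le1/(2B)$. Monotonicity of $h^*$ gives $\sum_j|\bar h_j-\mu_j|\le1$.

Put $M=\lceil B^{1/3}\rceil$. At most $(M+1)^2$ bins contain $M$ or fewer pilot points, because their means $\bar y_j$ are distinct fractions with denominator at most $M$.

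For the other bins, condition on the pilot scores and apply Hoeffding's inequality to each of the at most $m^2$ runs of consecutive points. With probability at least $1-2/m^2$, all these bins satisfy $|\bar y_j-\bar h_j|\le\sqrt{2(\log m)/M}$. Since $\log m=O(\log B)$ by (4),

$$\mathbb E\sum_j|\mu_j-c_j|=O\big(B^{2/3}+B^{5/6}\sqrt{\log B}+B/m^2\big)=o(B).$$

Thus (16) gives $\mathbb ER^{\rm cal}\le(1+o(1))B/(6n)=(1+o(1))/(n\sqrt{432s})$. ∎

## E Proof of Theorem 4

**Step 1. The resampled data.** By the Chernoff bound, each of the six inequalities

$$q_y/2\le\hat q_y\le2q_y,\qquad n_y\ge n_Pp_y/2\qquad(y=0,1)$$

fails with probability at most $e^{-27L/8}$. Suppose they all hold. Then $n'\ge\lfloor n_*/8\rfloor\ge n_*/9$, since $n_*\ge n_Pp_{\min}\ge72$.

The number of class-$y$ labels drawn is binomial with mean at most $n_y/2$. So class $y$ runs out with probability at most $e^{-n_y/6}\le e^{-27L/12}$. The eight failure probabilities so far sum to less than $\delta/4$.

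Let $\hat Q$ have class probabilities $\hat q$ and the common class-conditional laws. Condition on the source and target labels, and extend the source scores of each class to an infinite IID sequence. Resampling from the extended sequences gives $n'$ IID draws from $\hat Q$. These coincide with the method's data unless a class runs out.

By Bayes' rule, $\hat Q\in\mathcal P_\uparrow$. So Theorem 1 gives, except with further probability $\delta/2$,

$$
R^{\rm cal}_{\hat Q}\le C\,\frac{B+L}{n_*},\qquad R^{\rm sha}_{\hat Q}\le C\Big(\frac1{B^2}+n_*^{-2/3}+\frac L{n_*}\Big).
$$

**Step 2. Transfer to $Q$.** We have $dQ/d\hat Q\le2$. The laws of $(V,Y)$ under $Q$ and $\hat Q$ are at squared Hellinger distance $\mathsf H^2(q,\hat q)$. By (5), this is at most $CL/n_Q$, except with probability $\delta/4$. Lemma 2 gives

$$
R_Q^{\rm cal}\le2\,\mathbb E_Q\big(V-\mathbb E_{\hat Q}[Y\mid V]\big)^2+2\mathsf H^2(q,\hat q)\le4R^{\rm cal}_{\hat Q}+\frac{CL}{n_Q}.
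$$

For sharpness, Bayes' rule gives $h_Q^*=\chi\circ h^*_{\hat Q}$, where

$$\chi(t)=\frac{u_1t}{u_1t+u_0(1-t)},\qquad u_y=\frac{q_y}{\hat q_y}\in[\tfrac12,2].$$

As in [SSH23], $\chi$ has Lipschitz constant $\max\{u_1/u_0,\,u_0/u_1\}\le4$. Since $\mathbb E_Q[Y\mid V]$ is the best approximation of $h_Q^*(Z)$ by a function of $V$,

$$
R_Q^{\rm sha}\le\mathbb E_Q\big(\chi(\mathbb E_{\hat Q}[Y\mid V])-h_Q^*(Z)\big)^2\le32R^{\rm sha}_{\hat Q}.
$$

Combining these bounds with Step 1 proves the theorem. ∎
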